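# Between NIAC and GARP: Revealed Rational Inattention with Restricted Multipliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Pattanayak and Krishnamurthy showed that Caplin and Dean's cycle test for costly information acquisition, NIAC, becomes GARP when expected utility may be scaled by an arbitrary positive multiplier in each decision problem. For finite datasets with finitely many states and actions, we treat every model in which the multipliers lie in a given nonempty set $\Lambda\subseteq(0,\infty)$. First, we give one axiom that, together with optimality of actions, characterizes each such model. Second, we determine exactly when one model is nested in another. The axiom reduces to NIAC if and only if $\Lambda$ is a singleton, and to GARP if and only if $\sup\Lambda/\inf\Lambda=\infty$. For every other $\Lambda$, checking simple cycles one at a time is insufficient. Rejecting $K\ge3$ observations with optimal actions can then require $2K-2$ pairwise comparisons, even with two states and two actions, and never requires more. We also embed linear demand data into rational inattention data, reversing the known map. Finally, we give an exact money pump formula for compact $\Lambda$, and prove that minimizing the number of multiplier values is NP-hard.

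## 1 Introduction

Afriat's theorem [1, 21] tells an analyst when finitely many purchases could have come from a utility maximizer: the data must satisfy the Generalized Axiom of Revealed Preference (GARP). Forges and Minelli [16] extended the theorem to nonlinear budgets. Caplin and Dean [5] answered the corresponding question for a Bayesian agent who pays for information. Their test consists of No Improving Action Switches (NIAS) [6] and No Improving Attention Cycles (NIAC).

Pattanayak and Krishnamurthy [19] joined these results. In decision problem $k$, their agent maximizes $\lambda_k$ times expected utility, less an information cost. Given NIAS, the test is NIAC when every $\lambda_k$ equals one. It is GARP, under the name GARRI, when the $\lambda_k$ are arbitrary positive numbers. They describe the free multiplier as the minimum modification of the model that produces a GARP-type test.

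These two models are extremes. An analyst may instead believe that the marginal cost of attention varies by at most a factor of two, or that the agent is always either rested or tired. Such hypotheses confine the multipliers to a set $\Lambda$. *We give a revealed preference axiom for every $\Lambda$, and show that NIAC and GARP are the only cycle tests in this family.*

The usual certificate of irrationality sends each decision problem to one alternative attention strategy. Ours may name two alternatives, one for a low multiplier and one for a high multiplier. We call it a *fork*.

**Theorem (Informal).** *Consider finite datasets satisfying NIAS, with multipliers in a nonempty set $\Lambda\subseteq(0,\infty)$.*

*(S1) A dataset is rationalizable if and only if it has no improving fork.*

*(S2) This test is NIAC exactly when $\sup\Lambda/\inf\Lambda=1$, and GARP exactly when the ratio is infinite. Two compact sets give the same test only if one is a multiple of the other.*

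*(S3) Every linear demand dataset with positive prices has the same Afriat inequalities as some rational inattention dataset.*

*(S4) At the two extremes, a cycle certifies every rejection. For every other $\Lambda$, the worst case with $K\ge3$ observations needs exactly $2K-2$ comparisons.*

### Related Work

The closest work is [19], which covers $\Lambda=\{1\}$ and $\Lambda=(0,\infty)$. Chambers, Liu and Rehbeck [7] characterize nonseparable, multiplicative and constrained information costs, and Denti [11] characterizes posterior separable costs. Those papers vary the form of the cost, whereas we restrict how its weight changes across problems. In consumer theory, our two extremes are quasilinear rationalization [4] and Afriat's theorem; see [13] for a survey of cycle conditions. Section 4 credits the techniques we borrow.

### Terminology

We write $[K]=\{1,\dots,K\}$ and assume $K\ge2$. A *comparison* is an ordered pair of distinct observations. A *cycle* visits distinct observations and returns to its start. The *spread* of $\Lambda$ is $\rho(\Lambda)=\sup\Lambda/\inf\Lambda\in[1,\infty]$. A *dilate* of $\Lambda$ is a set $t\Lambda$ with $t>0$.

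### Outline of Results

- *Background.* Section 2 reduces both theories to one system of inequalities.
- *Classification.* Section 3 states the main result, Theorem 2, and extends the test to partially known utilities. Section 4 compares it with earlier work.
- *Robustness.* Section 5 studies two measures of fit, and Section 6 gives an example.

The proofs are in the appendices.

## 2 Background

### 2.1 Revealed preference

A *gain matrix* is a real $K\times K$ matrix $g$ with zero diagonal. Its Afriat inequalities, in the unknowns $c,\lambda\in\mathbb R^K$, are

$$\lambda_k\,g_{kj}\le c_j-c_k\qquad(k,j\in[K]).\tag{1}$$

A *demand dataset* consists of prices $w_k\in\mathbb R^m_{++}$ and bundles $\beta_k\in\mathbb R^m_+$. Its gain matrix is $g_{kj}=w_k\cdot(\beta_k-\beta_j)$. Here $-c_k$ is a utility level and $\lambda_k$ is a marginal utility of income.

**Theorem 1 ([20]; [1, 16, 17]).** *Let $g$ be a gain matrix.*

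*(a) System (1) has a solution with all $\lambda_k=1$ if and only if every cycle has total gain at most zero.*

*(b) It has a solution with all $\lambda_k>0$ if and only if no cycle has all gains nonnegative and some gain positive.*

For demand data, the condition in (b) is GARP.

### 2.2 Revealed rational inattention

Fix finite sets $X$ of states, $A$ of actions and $Y\supseteq A$ of signals, and a prior $\pi$ on $X$. An *attention strategy* is a kernel $\alpha:X\to\Delta(Y)$. Its value under a utility $U:X\times A\to\mathbb R$ is

$$G(\alpha,U)=\sum_{y}\max_{a}\sum_x\pi(x)\,\alpha(y|x)\,U(x,a).$$

This is convex in each argument. Since a maximum of sums is at most the sum of the maxima, garbling $\alpha$ cannot increase $G$. That is, $G$ is monotone in the Blackwell order.

A *dataset* consists of $\pi$, utilities $U_k$ and observed action policies $p_k:X\to\Delta(A)$, for $k\in[K]$. Each policy is itself an attention strategy. NIAS requires

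$$\sum_x\pi(x)p_k(a|x)\bigl(U_k(x,a)-U_k(x,b)\bigr)\ge0\qquad\text{for all }k,a,b.$$

Equivalently, the realized utility $\sum_{x,a}\pi(x)p_k(a|x)U_k(x,a)$ equals $G(p_k,U_k)$ for each $k$. The gain matrix of the dataset is

$$g_{kj}=G(p_j,U_k)-G(p_k,U_k).$$

For this matrix, the conditions in Theorem 1(a) and (b) are NIAC and GARRI.

### 2.3 Modifying the test: Restricted multipliers

**Definition 1.** Let $\emptyset\ne\Lambda\subseteq(0,\infty)$. A dataset is *$\Lambda$-rationalizable* if there are a real-valued cost $C$, multipliers $\lambda_k\in\Lambda$, attention strategies $\alpha_k$ and action rules $\eta_k:Y\to\Delta(A)$ such that, for every $k$:

1. $p_k(a|x)=\sum_y\alpha_k(y|x)\eta_k(a|y)$;
2. after each signal of positive probability, $\eta_k$ uses only actions that maximize posterior expected utility;
3. $\alpha_k$ maximizes $\lambda_kG(\cdot,U_k)-C(\cdot)$.

Let $\mathcal R(\Lambda)$ be the class of these datasets, over all finite $X$, $A$ and $K$. If $\alpha_k$ need only come within $\varepsilon\ge0$ of the supremum in condition 3, the dataset is $\Lambda$-rationalizable *with error $\varepsilon$*.

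The next lemma follows the arguments of [5, 19].

**Lemma 1.** *A dataset is $\Lambda$-rationalizable with error $\varepsilon$ if and only if NIAS holds and there are $c\in\mathbb R^K$ and $\lambda\in\Lambda^K$ with*

$$\lambda_kg_{kj}\le c_j-c_k+\varepsilon\qquad(k,j\in[K]).\tag{2}$$

*The cost can be taken convex, Blackwell monotone and zero at uninformative strategies.*

In this notation, the unification theorem of [19] compares $\mathcal R(\{1\})$, described by NIAS and NIAC, with $\mathcal R((0,\infty))$, described by NIAS and GARRI.

## 3 Main Result. Classification of the Multiplier Models

**Definition 2.** A *switching rule* is a family of maps $\tau_k:\Lambda\to[K]$, $k\in[K]$. For each $\lambda\in\Lambda^K$ it induces a map $k\mapsto\tau_k(\lambda_k)$ of $[K]$ into itself. The rule is *improving* if

$$\sum_{k\in Z}\lambda_k\,g_{k,\tau_k(\lambda_k)}>0\tag{3}$$

for every $\lambda\in\Lambda^K$ and every cycle $Z$ of the induced map, fixed points included.

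A *fork* is a switching rule in which each $\tau_k$ changes value at most once as its argument increases. The axiom *No Improving Attention Forks*, NIAF($\Lambda$), says that no fork is improving.

A set of comparisons is a *refutation* if the inequalities (1) indexed by that set alone have no solution with $\lambda\in\Lambda^K$.

**Theorem 2.** *Let $\Lambda$ and $\Lambda'$ be nonempty subsets of $(0,\infty)$.*

**(1) Test.** *A dataset lies in $\mathcal R(\Lambda)$ if and only if it satisfies NIAS and NIAF($\Lambda$). If NIAF($\Lambda$) fails, some improving fork has at most $K-2$ nonconstant maps. Its comparisons form a refutation of size at most $2K-2$.*

**(2) Nesting.** *$\mathcal R(\Lambda)\subseteq\mathcal R(\Lambda')$ if and only if, for every finite sequence $\ell_1,\dots,\ell_K$ in $\Lambda$, there are $0<s_1\le\dots\le s_K$ with all $s_k\ell_k\in\Lambda'$. For compact $\Lambda'$, this holds if and only if $\Lambda'$ contains a dilate of $\Lambda$. Moreover,*

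$$\mathcal R(\Lambda)=\mathcal R(\{1\})\iff\rho(\Lambda)=1,\qquad \mathcal R(\Lambda)=\mathcal R((0,\infty))\iff\rho(\Lambda)=\infty.$$

**(3) Converse map.** *Every demand dataset with $m\ge2$ goods has the same gain matrix as some dataset with $m$ states and two actions that satisfies NIAS. Every gain matrix arises in this way with $m=K$.*

**(4) Cycles.** *If $\rho(\Lambda)\in\{1,\infty\}$, every dataset that satisfies NIAS and lies outside $\mathcal R(\Lambda)$ is refuted by a cycle. Suppose instead that $1<\rho(\Lambda)<\infty$. Then, for every $K\ge3$, some dataset with two states and two actions satisfies NIAS, lies outside $\mathcal R(\Lambda)$, and has no refutation with fewer than $2K-2$ comparisons. In particular, no cycle refutes it.*

The proof is in Appendix B.

### 3.1 Discussion of Theorem 2

1. *What the axiom says.* By Theorem 1(a), system (1) is infeasible exactly when each vector $\lambda\in\Lambda^K$ has a cycle of positive weighted gain. That cycle could depend on the whole vector. Statement (1) replaces this family of cycles by one object, with at most two successors and one cut of $\Lambda$ per problem. The set $\Lambda$ need not be convex, closed or bounded.

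2. *The minimum modification.* The set $\{1,2,4,8,\dots\}$ already gives exactly GARRI, and so does each of its infinite subsets. Thus, if minimality in [19] is read as inclusion of multiplier sets, no minimal modification exists. The exact requirement is infinite spread.

3. *The intermediate models.* The classes $\mathcal R([1,\rho])$ increase strictly with $\rho$. Spread alone does not order the models: neither of $\mathcal R(\{1,2\})$ and $\mathcal R(\{1,100\})$ contains the other.

4. *No third cycle axiom.* Let $1<\rho(\Lambda)<\infty$. Consider any necessary condition for $\Lambda$-rationalizability that forbids certain lists of gains along cycles. Take a cycle of the dataset in statement (4). Its inequalities have a solution, which solves all of (1) once the other off-diagonal gains are made sufficiently negative. By statement (3), the same list of gains therefore occurs in a member of $\mathcal R(\Lambda)$. So the condition forbids no cycle of our dataset and is not sufficient.

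5. *Consumer theory.* The proofs use only system (1), and the examples behind statements (2) and (4) have gain matrices of two-good demand datasets. The classification therefore also holds for Afriat's inequalities with marginal utilities of income in $\Lambda$.

### 3.2 Two properties of the inequalities

The first lemma produces costs under which every decision problem has the same unavoidable error. When this error is positive, a fork can be read off from the costs.

**Lemma 2.** *For $k,j\in[K]$, let $T_k$ be a nonempty compact set and $f_{kj}:T_k\to\mathbb R$ a continuous function, with $f_{kk}=0$. There are $c\in\mathbb R^K$ and $\mu\ge0$ such that*

$$\min_{t\in T_k}\ \max_{j\in[K]}\ \{f_{kj}(t)+c_k-c_j\}=\mu\qquad\text{for every }k.\tag{4}$$

The second lemma describes a freedom present in every solution of (1), and datasets that allow no other. For $\ell\in(0,\infty)^K$, the *ladder* $D_\ell$ has two equally likely states, and the agent guesses the state. In problem $k$, a correct guess pays $2K/\ell_k$ and a wrong guess pays zero. The policy $p_k$ is correct with probability $(K+k)/(2K)$ in each state. NIAS holds, and $G(p_j,U_k)=(K+j)/\ell_k$. Hence

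$$g_{kj}=(j-k)/\ell_k.$$

The prices $w_k=(1/\ell_k,1/\ell_k)$ and bundles $\beta_k=(K-k,0)$ give the same matrix.

**Lemma 3.** *(a) Suppose $(c,\lambda)$ solves (1), with $c_1\le\dots\le c_K$. If $0<s_1\le\dots\le s_K$, then (1) has a solution with multipliers $s_k\lambda_k$.*

*(b) For $D_\ell$, a positive vector $\lambda$ is part of a solution of (1) if and only if $\lambda_k/\ell_k$ is nondecreasing in $k$.*

Both lemmas are proved in Appendix C.

### 3.3 Generalizing the test to partially known utilities

In the application of [19], utilities are unobserved. Suppose the analyst knows $\pi$ and the $p_k$, but knows only that $U_k$ lies in a set $\mathcal U_k\subseteq\mathbb R^{X\times A}$. Call these data *rationalizable* if some selection $U_k\in\mathcal U_k$ gives a dataset in $\mathcal R(\{1\})$. Definition 1 is the case $\mathcal U_k=\{\lambda U_k:\lambda\in\Lambda\}$.

Let $T_k$ consist of those $U\in\mathcal U_k$ for which $p_k$ satisfies NIAS, and put $f_{kj}(U)=G(p_j,U)-G(p_k,U)$. A switching rule now consists of maps $\tau_k:T_k\to[K]$. It is improving if (3) holds, with summands $f_{k,\tau_k(U_k)}(U_k)$, for every selection $U_k\in T_k$ and every induced cycle.

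**Corollary 1.** *The data are rationalizable if and only if every $T_k$ is nonempty and no switching rule is improving. If all $\mathcal U_k$ are convex and of dimension at most $d$, it suffices to consider rules in which each $\tau_k$ takes at most $d+1$ values. The bound $d+1$ cannot be lowered.*

## 4 Related Works

*NIAF and mean-payoff games.* For finite $\Lambda$, infeasibility of (1) yields an improving switching rule by the positional determinacy theorem of Ehrenfeucht and Mycielski [15], applied to the game described in Section 5.1. Lemma 2 is a standard type of nonlinear eigenvector statement, and the link between such eigenvectors, max-plus inequalities and games is developed by Akian, Gaubert and Guterman [2]. We pass to arbitrary sets by the usual compactness argument behind Rado's selection principle. Statement (1) adds the application to multipliers, the threshold form of the rule and the bound $2K-2$, which statement (4) shows to be sharp.

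*NIAF and linear duality.* For a compact interval $\Lambda$, system (1) is a linear program and has Farkas certificates. He and Hu [18] obtain unrestricted Afriat multipliers by separating a convex hull of cycle vectors from an orthant. Separation does not distinguish $\{1,2\}$ from $[1,2]$, although by statement (2) these are different models.

*Ladders and guessing tasks.* Dewan and Neligh [12] study guessing tasks in which costly information acquisition implies that accuracy rises with the reward. Lemma 3(b) is that observation with multipliers. Our use of it is to show that these tasks detect every failure of nesting.

*The converse map and demand data.* Deb and Pai [10] study which revealed preference patterns demand data can generate. The last sentence of statement (3) is an elementary fact of the same kind. The first sentence reverses the map of [19], reading bundles as error probabilities and prices as penalties.

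## 5 Robustness Measures for Restricted Multipliers

### 5.1 An exact money pump

Money pump indices were introduced in [14] and adapted to rational inattention in [19]. For quasilinear demand, Allen and Rehbeck [3] express the least optimization error as a largest cycle mean. Forks extend that identity to every compact $\Lambda$. Define the *yield* of a fork by

$$v(\tau)=\inf_{\lambda,Z}\ \frac1{|Z|}\sum_{k\in Z}\lambda_kg_{k,\tau_k(\lambda_k)},$$

where $\lambda$ and $Z$ range as in Definition 2.

**Corollary 2.** *Suppose NIAS holds and $\Lambda$ is compact. There is a least error $\varepsilon^*$ with which the dataset is $\Lambda$-rationalizable, and*

$$\varepsilon^*=\max_{\tau\text{ a fork}}v(\tau)=\mu,$$

*where $\mu$ is given by (4) with $T_k=\Lambda$ and $f_{kj}(t)=tg_{kj}$.*

For an interval, $\varepsilon^*$ is the value of a linear program. For finite $\Lambda$, consider the following game. At position $k$ the agent picks $t\in\Lambda$. The analyst then picks the next position $j$ and collects $tg_{kj}$. By (4), the agent can keep each payment at most $\mu+c_j-c_k$, and the analyst can keep it at least that large. So $\varepsilon^*$ is the long-run value per round.

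A recent preprint of Comin [9, Theorem 1], refining work of OpenAI, computes the values of integer mean-payoff games in strongly polynomial time. For rational data and multipliers it applies to this game after clearing denominators. None of our theorems depends on it.

### 5.2 The number of attention levels

A dataset satisfying NIAS and GARRI needs between one and $K$ distinct multipliers, and one suffices exactly when NIAC holds. The least number needed is another measure of how much the model of [5] must be modified.

**Theorem 3.** *Given a dataset with rational entries and an integer $n$, it is NP-complete to decide whether the dataset lies in $\mathcal R(\Lambda)$ for some $\Lambda$ with at most $n$ elements. Hardness holds with two states, two actions, and numerators and denominators bounded by a polynomial in $K$.*

The proof, in Appendix E, uses a ladder to force $\log\Lambda$ to contain prescribed patterns of distances. Related point-placement problems are known to be hard [8]; our reduction is directly from vertex cover.

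## 6 Example. A Rejection That No Cycle Detects

By Theorem 2(3), some dataset satisfying NIAS has gain matrix

$$g=\begin{pmatrix}0&2&-4\\-1&0&2\\-4&-1&0\end{pmatrix}.$$

It satisfies GARRI and violates NIAC. Take $\Lambda=[1,2]$. The inequalities of the cycle on $\{1,2\}$ are solvable with $(\lambda_1,\lambda_2)=(1,2)$. Those of the cycle on $\{2,3\}$ are solvable with $(\lambda_2,\lambda_3)=(1,2)$. Every other cycle has total gain at most zero. So no cycle is a refutation.

Now let $\tau_1\equiv\tau_3\equiv2$. Let $\tau_2(t)=1$ for $t\le4/3$, and $\tau_2(t)=3$ otherwise.

- If $\lambda_2\le4/3$, the induced cycle gains $2\lambda_1-\lambda_2\ge2/3$.
- If $\lambda_2>4/3$, it gains $2\lambda_2-\lambda_3>2/3$.

This fork is improving and has yield $1/3$. The vectors $\lambda=(1,4/3,2)$ and $c=(0,5/3,4)$ satisfy (2) with $\varepsilon=1/3$. Hence $\varepsilon^*=1/3$.

## 7 Conclusion and Future Work

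On finite datasets, NIAS and the fork axiom characterize rational inattention for every set of multipliers. NIAC and GARP are the two extreme cases, and the only ones in which cycles suffice. Between them, each compact multiplier set, up to scale, has its own testable content.

We have not treated infinite datasets or additional restrictions on the cost, such as posterior separability. It also remains to determine how well the least number of attention levels can be approximated.

## A Proof of Lemma 1

**Necessity.** By conditions 1 and 2 of Definition 1, the realized utility in problem $k$ equals $G(\alpha_k,U_k)$. It is at most $G(p_k,U_k)$, which is at most $G(\alpha_k,U_k)$ because $p_k$ is a garbling of $\alpha_k$. All three quantities are therefore equal, and NIAS holds.

Put $c_k=C(\alpha_k)$. Comparing $\alpha_k$ with $\alpha_j$ gives

$$\lambda_kG(p_k,U_k)-c_k+\varepsilon\ \ge\ \lambda_kG(\alpha_j,U_k)-c_j\ \ge\ \lambda_kG(p_j,U_k)-c_j,$$

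which is (2).

**Sufficiency.** Take $\alpha_k=p_k$, and let $\eta_k$ obey the signal. This is optimal by NIAS. As in [19], define

$$C(\alpha)=\max_i\bigl\{c_i+\lambda_i\bigl(G(\alpha,U_i)-G(p_i,U_i)\bigr)\bigr\}.$$

By (2), $C(p_k)\le c_k+\varepsilon$. Using the term $i=k$ of the maximum, we get, for every $\alpha$,

$$\lambda_kG(\alpha,U_k)-C(\alpha)\le\lambda_kG(p_k,U_k)-c_k\le\lambda_kG(p_k,U_k)-C(p_k)+\varepsilon.$$

The cost inherits convexity and Blackwell monotonicity from $G$. All uninformative strategies have the same cost, and we subtract this constant. ∎

## B Proof of Theorem 2

### B.1 Statement (1)

Suppose $(c,\lambda)$, with $\lambda\in\Lambda^K$, satisfies (1) on the comparisons used by a switching rule. The induced map of $[K]$ has a cycle, and summing (1) around it contradicts (3). So the comparisons of any improving rule form a refutation.

By Lemma 1, it remains to assume that (1) has no solution with $\lambda\in\Lambda^K$ and to construct an improving fork with at most $K-2$ nonconstant maps.

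*Compact $\Lambda$.* Apply Lemma 2 with $T_k=\Lambda$ and $f_{kj}(t)=tg_{kj}$. If $\mu=0$, the minimizers in (4) would solve (1). Hence $\mu>0$. For each $k$, the sets

$$I_j=\{t\in\Lambda:tg_{kj}>c_j-c_k\},\qquad j\in[K],$$

therefore cover $\Lambda$.

The set $I_j$ is a lower subset of $\Lambda$ if $g_{kj}\le0$, and an upper subset if $g_{kj}\ge0$. The set $I_k$ is both. Lower subsets are nested, and so are upper subsets. Thus the largest lower set $I_{j^-}$ and the largest upper set $I_{j^+}$ in the family cover $\Lambda$.

If one of them equals $\Lambda$, let $\tau_k$ be constantly its index. Otherwise put $\tau_k=j^-$ on $I_{j^-}$ and $\tau_k=j^+$ elsewhere. In both cases,

$$t\,g_{k,\tau_k(t)}>c_{\tau_k(t)}-c_k\qquad(t\in\Lambda).$$

Summing around any induced cycle gives (3), so $\tau$ is an improving fork.

Suppose $\tau_k$ is nonconstant. Then both sets are nonempty and proper, so $g_{kj^-}<0<g_{kj^+}$. A point $t\in I_{j^-}$ gives $c_{j^-}-c_k<tg_{kj^-}<0$. A point $t\in\Lambda\setminus I_{j^+}$ gives $c_{j^+}-c_k\ge tg_{kj^+}>0$. So $k$ neither minimizes nor maximizes $c$. At least two maps are therefore constant, and the fork uses at most $2K-2$ comparisons.

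*Arbitrary $\Lambda$.* The space $\Omega=[K]^{[K]\times\Lambda}$ of switching rules is compact in the product topology. For finite nonempty $F\subseteq\Lambda$, let $\Omega_F$ consist of the rules whose restriction to $F$ is improving, is a fork, and has at most $K-2$ nonconstant maps.

The set $\Omega_F$ is nonempty by the compact case. It is closed because membership depends on finitely many coordinates. Also $\Omega_{F\cup F'}\subseteq\Omega_F\cap\Omega_{F'}$. Hence some rule lies in every $\Omega_F$. A failure of any of the three properties on $\Lambda$ would be witnessed by finitely many multiplier values, so this rule has all three. ∎

### B.2 Statement (2)

*The sequence criterion.* Suppose the criterion holds, and take a dataset in $\mathcal R(\Lambda)$ with a solution $(c,\lambda)$ of (1). Relabel the problems so that $c$ is nondecreasing, and apply the criterion to $\ell=\lambda$. Lemma 3(a) gives a solution with multipliers in $\Lambda'$.

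Conversely, suppose $\mathcal R(\Lambda)\subseteq\mathcal R(\Lambda')$ and let $\ell\in\Lambda^K$. By Lemma 3(b), $D_\ell\in\mathcal R(\Lambda)$. So $D_\ell$ has a solution with multipliers $\lambda'_k\in\Lambda'$. By the same lemma, $s_k=\lambda'_k/\ell_k$ is nondecreasing.

*Compact $\Lambda'$.* If $t\Lambda\subseteq\Lambda'$, take every $s_k=t$.

Conversely, assume the criterion and fix a finite nonempty $F\subseteq\Lambda$. Apply the criterion to a list of $F$ repeated $n$ times. All the $s_k$ lie in

$$J=[\min\Lambda'/\max F,\ \max\Lambda'/\min F].$$

Since they are nondecreasing, in some repetition they vary by at most $\operatorname{length}(J)/n$. Let $n\to\infty$ along a subsequence on which these values converge. They have a common limit $t\in J$, and $tF\subseteq\Lambda'$ because $\Lambda'$ is closed.

The compact sets $\{t>0:t\ell\in\Lambda'\}$, for $\ell\in\Lambda$, thus have the finite intersection property. A common point $t$ satisfies $t\Lambda\subseteq\Lambda'$.

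*The extremes.* The criterion gives $\mathcal R(\{1\})\subseteq\mathcal R(\Lambda)\subseteq\mathcal R((0,\infty))$. By the compact case, the first inclusion is an equality exactly when $\Lambda$ is a singleton.

If $\rho(\Lambda)<\infty$, then $\Lambda$ lies in a compact subinterval of $(0,\infty)$. That interval contains no dilate of $(0,\infty)$, so the second inclusion is strict.

If $\rho(\Lambda)=\infty$, take any positive sequence $\ell$. We can choose $\lambda_k\in\Lambda$ with $\lambda_k/\ell_k$ nondecreasing: work forwards from $k=1$ if $\sup\Lambda=\infty$, and backwards from $k=K$ if $\inf\Lambda=0$. By the criterion, the second inclusion is an equality. ∎

### B.3 Statement (3)

Take $X=[m]$ with the uniform prior, and $A=\{0,1\}$. Call action $1$ correct in state $1$, and action $0$ correct in every other state. Let $X_a\ne\emptyset$ be the set of states in which $a$ is correct.

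For small $\delta>0$, let $p_j$ err in state $x$ with probability $\delta\beta_{jx}$. Let $U_k(x,a)=0$ if $a$ is correct, and $U_k(x,a)=-mw_{kx}/\delta$ otherwise.

Under $p_j$ and $U_k$, obeying and disobeying signal $a$ contribute, respectively,

$$-\sum_{x\notin X_a}w_{kx}\beta_{jx}\qquad\text{and}\qquad-\sum_{x\in X_a}w_{kx}\bigl(1/\delta-\beta_{jx}\bigr)$$

to expected utility. For small $\delta$, obeying is better for all $a,j,k$. Hence NIAS holds and $G(p_j,U_k)=-w_k\cdot\beta_j$. This gives $g_{kj}=w_k\cdot(\beta_k-\beta_j)$.

Given an arbitrary gain matrix $g$, let $\beta_j$ be the $j$th unit vector of $\mathbb R^K$. Put $w_{kj}=M-g_{kj}$, with $M$ large enough that all prices are positive. Then $w_k\cdot(\beta_k-\beta_j)=g_{kj}$. ∎

### B.4 Statement (4)

If $\rho(\Lambda)=1$, a rejected dataset satisfying NIAS violates NIAC. If $\rho(\Lambda)=\infty$, it violates GARRI. Both facts follow from statement (2) and Theorem 1. In either case the offending cycle has positive weighted gain for every $\lambda\in\Lambda^K$, so it is a refutation.

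Now let $1<\rho(\Lambda)<\infty$ and $K\ge3$. Choose $l<h$ in $\Lambda$ such that $r=h/l$ satisfies $r^2>\rho(\Lambda)$. Put $r_1=r_{K-1}=r$, and $r_k=1$ for the other $k\in[K]$.

*The gain matrix.* Let $t_j=(-1)^jj$ for $0\le j\le K+1$. The point $t_j$ lies strictly between $t_{k-1}$ and $t_k$ when $j\le k-2$. It lies strictly outside that interval when $j\ge k+1$. For $k\in[K]$, define two quadratic polynomials.

- $q_k^+$ vanishes at $t_{k-1}$ and $t_k$, and equals $1$ at $t_{k+1}$. Its leading coefficient is positive, and $q_k^+(t_j)<0$ for $j\le k-2$.
- $q_k^-$ vanishes at $t_k$ and $t_{k+1}$, and equals $1$ at $t_{k-1}$. Its leading coefficient is negative.

For a large number $N$, put

$$P_k=r_kN^kq_k^+-N^{k-1}q_k^-,\qquad g_{kj}=P_k(t_j).$$

Then $g_{kk}=0$, $g_{k,k+1}=r_kN^k$ and $g_{k+1,k}=-N^k$.

*Two states suffice.* Let $a_k>0$ and $b_k$ be the quadratic and linear coefficients of $P_k$. Define

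$$w_k=\tfrac12\bigl(a_k+b_k/S,\ a_k-b_k/S\bigr),\qquad \beta_j=\bigl(M-t_j^2-St_j,\ M-t_j^2+St_j\bigr).$$

Choose first $S$ and then $M$ so large that all entries are positive. Since $w_k\cdot\beta_j=a_k(M-t_j^2)-b_kt_j$, we have

$$w_k\cdot(\beta_k-\beta_j)=P_k(t_j)-P_k(t_k)=g_{kj}.$$

Statement (3) now realizes $g$ by a dataset with two states and two actions that satisfies NIAS.

*The dataset is rejected.* The $2K-2$ comparisons between consecutive problems say

$$r_k\lambda_kN^k\le c_{k+1}-c_k\le\lambda_{k+1}N^k\qquad(1\le k<K).\tag{5}$$

They imply $\lambda_K/\lambda_1\ge r^2>\rho(\Lambda)$, which is impossible in $\Lambda$.

*Each of these comparisons is needed.* Delete either $(i,i+1)$ or $(i+1,i)$, where $1\le i<K$. Set

$$\lambda_1=l,\qquad\lambda_k=h\ \ (2\le k\le i),\qquad\lambda_k=l\ \ (i<k<K),\qquad\lambda_K=h.$$

Then $r_k\lambda_k=\lambda_{k+1}$ for every $k\in[K-1]\setminus\{i\}$. Define $c_1=0$ and $c_{k+1}-c_k=\delta_kN^k$. Here $\delta_k=\lambda_{k+1}$, except that $\delta_i=r_i\lambda_i$ if the deleted comparison is $(i+1,i)$. All retained inequalities in (5) hold, and $l\le\delta_k\le rh$.

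Consider the other comparisons as $N\to\infty$, with $K$, $l$ and $h$ fixed.

- If $j\ge k+2$, then $c_j-c_k\ge lN^{k+1}$, whereas $\lambda_kg_{kj}=O(N^k)$.
- If $j\le k-2$, then $c_j-c_k=O(N^{k-1})$, whereas $\lambda_kg_{kj}=\lambda_kr_kq_k^+(t_j)N^k+O(N^{k-1})$ with $q_k^+(t_j)<0$.

So these inequalities hold for large $N$. There are finitely many deletions, and one $N$ works for all of them.

Thus removing any single comparison in (5) makes the whole system (1) solvable over $\Lambda$. Every refutation must contain all $2K-2$ of them. A cycle has at most $K<2K-2$ comparisons. ∎

## C Proofs of Lemmas 2 and 3

**Lemma 2.** Let $B$ bound all $|f_{kj}|$, and define

$$\Phi_k(c)=\max_{t\in T_k}\min_j\{c_j-f_{kj}(t)\}.$$

Each $\Phi_k$ is 1-Lipschitz in the maximum norm, and $|\Phi_k(c)-\min_jc_j|\le B$. Hence

$$c\mapsto\bigl(\Phi_k(c)-\min_jc_j\bigr)_{k\in[K]}$$

maps $[-B,B]^K$ continuously into itself. By Brouwer's theorem it has a fixed point $c$. Put $\mu=-\min_jc_j$. Then $c_k-\Phi_k(c)=\mu$ for every $k$, which is (4). The term $j=k$ in (4) shows that $\mu\ge0$. ∎

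**Lemma 3.** (a) Put $c'_k=\sum_{i<k}s_i(c_{i+1}-c_i)$. If $j>k$, then $c'_j-c'_k$ is a sum of nonnegative increments of $c$ with weights at least $s_k$. If $j<k$, it is the negative of such a sum with weights at most $s_k$. In both cases,

$$c'_j-c'_k\ge s_k(c_j-c_k)\ge s_k\lambda_kg_{kj}.$$

(b) The comparisons $(k,k+1)$ and $(k+1,k)$ give

$$\lambda_k/\ell_k\le c_{k+1}-c_k\le\lambda_{k+1}/\ell_{k+1}.$$

Conversely, the costs $c_k=k$ and multipliers $\ell_k$ solve (1). Apply (a) with $s_k=\lambda_k/\ell_k$. ∎

## D Proof of Corollary 1

By Lemma 1, rationalizability means that some $U_k\in T_k$ and $c\in\mathbb R^K$ satisfy $f_{kj}(U_k)\le c_j-c_k$ for all $k,j$. Summing around an induced cycle shows that no rule is then improving.

Suppose all $T_k$ are nonempty and the data are not rationalizable. Take finite nonempty sets $F_k\subseteq T_k$. Put $H_k=F_k$ in general, and $H_k=\operatorname{conv}F_k$ in the convex case. In both cases $H_k$ is compact, and $H_k\subseteq T_k$ because NIAS is linear in $U$.

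Lemma 2 applied to the $H_k$ gives $\mu>0$. So, for each $k$, the sets

$$J_j=\{U\in H_k:f_{kj}(U)\le c_j-c_k\},\qquad j\in[K],$$

have empty intersection. Sending each $U\in H_k$ to an index $j$ with $U\notin J_j$ defines an improving rule on the $H_k$.

In the convex case, $G(p_k,\cdot)$ is linear on $T_k$ by NIAS, and $G(p_j,\cdot)$ is convex. The $J_j$ are therefore convex subsets of an affine space of dimension at most $d$. By Helly's theorem, at most $d+1$ of them already have empty intersection, and we use only their indices.

Being improving and taking at most $d+1$ values both pass to restrictions, and a failure of either is witnessed on finite sets. The compactness argument of B.1, applied to $\prod_k[K]^{T_k}$, gives the required rule on the $T_k$.

For sharpness, let $K=d+2$ and use B.3 with the unit vectors of $\mathbb R^K$ as bundles. Take $w_k=(1,\dots,1)$ for $k<K$, and

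$$w_K=(2-\theta_1,\dots,2-\theta_{d+1},2),$$

where $\theta$ ranges over the probability simplex. All prices lie in $[1,2]$, so one $\delta$ works for every $\theta$. This gives a convex set $\mathcal U_K$ of dimension $d$, and singletons $\mathcal U_k$ for $k<K$.

The gains are $g_{Kj}=\theta_j$ for $j<K$, and zero otherwise. Every $\theta$ violates NIAC on a cycle of length two, so the data are not rationalizable. If $\tau_K$ omits some $j<K$, then at the vertex $\theta_j=1$ every gain used by the rule is zero. An improving rule must therefore use all $d+1$ of these indices. ∎

## E Proofs of Corollary 2 and Theorem 3

**Corollary 2.** The minimizers in (4) solve (2) with $\varepsilon=\mu$. By (4), for each $k$ the sets

$$\{t\in\Lambda:tg_{kj}\ge c_j-c_k+\mu\},\qquad j\in[K],$$

cover $\Lambda$. Selecting the largest lower and upper sets as in B.1 gives a fork of yield at least $\mu$.

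If (2) is solvable with error $\varepsilon$, summing it around an induced cycle shows that every fork has yield at most $\varepsilon$. So $\mu$ is both the largest yield and, by Lemma 1, the least error. ∎

**Theorem 3.** For membership in NP, check NIAS and guess a partition of $[K]$ into at most $n$ classes. Then solve the linear system (1) with multipliers constant on each class and at least $1$. The last normalization loses nothing, since (1) is homogeneous.

*Construction.* Take an instance of the NP-complete vertex cover problem: a graph $(V,E)$ without isolated vertices, and a bound $b\le|V|$. Write $E=\{e_1,\dots,e_m\}$ and put $n=2m+b$.

Assign to the vertices $u$ the distinct integers $y_u\in\{m|V|+1,\dots,(m+1)|V|\}$. Assign to the edges $e$ the first $m$ primes $z_e$ above $(m+1)|V|$. These numbers are polynomially bounded. Define

$$F_0=\{y_uz_e:e\in E,\ u\in e\},\qquad F_i=\{1/i,\ z_{e_i}/i\}\quad(1\le i\le m).$$

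Note that $|F_0|=2m$. Let $\ell$ consist of blocks $0,\dots,m$, where block $i$ repeats a list of $F_i$ exactly $n+1$ times. The instance is the ladder $D_\ell$ with the bound $n$.

*A cover gives few levels.* Let $S$ be a vertex cover with $|S|\le b$, and put $\Lambda=F_0\cup\{y_u:u\in S\}$. Then $|\Lambda|\le n$. Take $s=1$ on block $0$. On block $i\ge1$, take $s=iy_u$ for some $u\in S\cap e_i$.

Every ratio $y_u/y_v$ is at most $1+1/m$, so $s$ is nondecreasing. Every $s_k\ell_k$ lies in $\Lambda$. By Lemma 3(b), $D_\ell\in\mathcal R(\Lambda)$.

*Few levels give a cover.* Suppose $D_\ell$ has a solution with multipliers in $\Lambda$, where $|\Lambda|\le n$. By Lemma 3(b), $s_k=\lambda_k/\ell_k$ is nondecreasing. In each block, two of the $n+1$ repetitions begin with the same multiplier, and hence with the same $s$. So $s$ is constant on a whole repetition, and $\Lambda$ contains a dilate of every $F_i$.

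Rescale so that $F_0\subseteq\Lambda$. Put $L=\log\Lambda$ and $L_0=\log F_0$. For each edge $e$, choose two points of $L$ that differ by $\log z_e$.

By unique factorization, the numbers $\log z_e$ are linearly independent over $\mathbb Q$, and the numbers $\log y_u$ lie in distinct cosets of their rational span. Consider a coset $W$ that meets $L$. Let $E_W$ be the set of edges whose chosen pair lies in $W$. The differences of points of $L\cap W$ span a rational vector space $Q_W$ of dimension at most $|L\cap W|-1$.

We claim that $E_W$ can be covered by at most $|(L\setminus L_0)\cap W|$ vertices.

- If $W$ misses $L_0$, then $|E_W|\le\dim Q_W<|L\cap W|$. Take one endpoint of each edge.
- Otherwise $L_0\cap W=\{\log y_u+\log z_f:f\ni u\}$ for a single vertex $u$. The differences of these points span the combinations of the $\log z_f$, $f\ni u$, whose coefficients sum to zero. This subspace has dimension $\deg u-1$.

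  Let $E'$ consist of the edges of $E_W$ that avoid $u$, together with one edge of $E_W$ containing $u$, if there is one. The numbers $\log z_e$, $e\in E'$, lie in $Q_W$ and are independent modulo that subspace. Hence
  $$|E'|\le|L\cap W|-\deg u=|(L\setminus L_0)\cap W|.$$
  Take one endpoint of each edge of $E'$, choosing $u$ when possible. These vertices cover $E_W$.

Summing over cosets gives a vertex cover of size at most $|L|-|L_0|\le b$. ∎
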